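\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}

\begin{document}

\title{Network Adaptive Federated Learning:\\ A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Clients in a Federated Learning (FL) system can compress their updates to shorten each round of training, at the cost of more rounds. The NAC-FL policy of Hegde, de Veciana and Mokhtari manages this tradeoff online as the network changes. They proved it asymptotically optimal by passing to a fluid limit and studying the geometry of the set of achievable averages. We give a short proof that needs neither step. NAC-FL depends on the past through one scalar, a price, and its choices are monotone in that price. Any bound on the price therefore allows a round by round comparison with a fixed policy, and a variance estimate for that policy returns a better bound. Repeating this traps the algorithm at the optimum. The proof covers every constant step size $\beta$, rather than a subsequence, and bounds the probability of a deviation by $O(\beta)$.
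\end{abstract}

\section{Introduction}
\label{sec:intro}

The time needed to train an FL model is essentially a product: the number of rounds times the mean duration of a round. Lossy compression raises the first factor and lowers the second, and the best compromise depends on how congested the network is. Hegde, de Veciana and Mokhtari \cite{hegde} proposed a policy, NAC-FL, that tracks both factors by running averages and in each round minimizes the linearization of their product. Their main result \cite[Theorem~1]{hegde} is that, for small step sizes, the two averages approach those of the best stationary policy.

The proof in \cite[Appendices B and E]{hegde} has three stages. A tightness argument produces a fluid limit, which is shown to obey a differential equation. The equation is shown to have a single fixed point, through a study of the extreme points of the convex hull of the achievable averages and the one-sided derivatives of its boundary. A Lyapunov argument then shows that this point attracts all trajectories. This paper starts from the question: ``Can NAC-FL be compared directly with stationary policies, whose averages are easy to control?'' It can, and the comparison replaces all three stages.

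\vspace{2mm}
\noindent\textbf{Contributions.}
We prove the theorem of \cite{hegde} from three elementary facts: an exchange inequality, a difference of two squares, and a variance bound. The only outside result used is the geometric convergence of a finite Markov chain to equilibrium.

The conclusion is somewhat stronger than the original. It holds for all step sizes, comes with a rate, and allows arbitrary tie-breaking. The same argument gives almost sure convergence for the step sizes $1/n$.

\subsection{Related Work}

We know of no proof of the theorem other than the one in \cite{hegde}, which adapts Stolyar's fluid analysis of gradient scheduling \cite{stolyar}. Kushner and Whiting \cite{kushner} exploit monotonicity for the related proportional-fair scheduler, but only after passing to a differential equation. Neely \cite{neely} avoids fluid limits by a drift argument, for concave utilities and i.i.d.\ states. Wei and Neely \cite{wei} allow nonconvex objectives, again with i.i.d.\ states, and bound the Frank-Wolfe gap at a random time. Here the objective is nonconvex, the states are Markov, and the conclusion concerns the global optimum at all late times.

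The closest method is that of Tsitsiklis \cite{tsitsiklis}, who traps a monotone stochastic approximation between successively tighter deterministic bounds. We borrow this idea. His theorem concerns continuous maps, decreasing step sizes and martingale difference noise, and we do not invoke it. The other ingredients are also classical: the exchange argument for Lagrange multipliers \cite{everett}, the reduction of a product to a one-parameter family of sums \cite{konno}, and the second-order test for pseudoconvexity (see \cite{khanh}). What we add is the observation that NAC-FL has this monotone structure along every sample path, so that only fixed policies ever need to be averaged.

\subsection{Paper Organization}

Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:opt} states the assumptions, three lemmas and the theorem. Section~\ref{sec:practice} treats decreasing step sizes, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:theorem} and~\ref{app:lemmas} contain the whole proof. Appendix~\ref{app:reading} is a supplement that settles an ambiguity in how one assumption is printed in \cite{hegde}.

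\begin{notation}
Vectors are in bold, a superscript $n$ or $k$ on a random variable is a round index, and $\mathbf{1}\{\cdot\}$ is an indicator. The error tolerance $\varepsilon$ and the number of local computations $\tau$ in \cite{hegde} are fixed, and are dropped from the notation.
\end{notation}

\section{Model Setup}
\label{sec:model}

In round $n$ the network is in a state $C^n$ from a finite set $\mathcal{C}$, and each of $m$ clients is assigned a compression parameter $q_j\in[0,q_{\max}]$. A positive, continuous and strictly increasing function $h$ measures the effect of compression on the number of rounds. We describe the assignment by
\[
\bu=(h(q_1),\dots,h(q_m))\in\mathcal{U}\triangleq[h(0),h(q_{\max})]^m,
\]
the coordinates in which \cite{hegde} states its convexity assumptions. The action $\bu$ has two costs in state $c$:
\begin{itemize}
\item $r(\bu)=\norm{\bu}$, for a given norm, whose time average determines the number of rounds;
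\item $d(\bu,c)>0$, the duration of the round.
\end{itemize}
Positivity of $h$ and $d$ is as in \cite[Appendix D]{hegde}.

A (state dependent stationary) \emph{policy} is a map $\bpi:\mathcal{C}\to\mathcal{U}$, that is, a point of the compact box $\mathcal{P}=\mathcal{U}^{\mathcal{C}}$. With $C$ drawn from the invariant distribution $\mu$ of the network, set
\begin{gather*}
\bar r(\bpi)=\E[r(\bpi(C))],\qquad \bar d(\bpi)=\E[d(\bpi(C),C)],\\
t(\bpi)=\bar r(\bpi)\,\bar d(\bpi).
\end{gather*}
The product $t$ is the proxy for the expected wall clock time derived in \cite{hegde}. Let $\bpi^*$ minimize it over $\mathcal{P}$.

NAC-FL with step size $\beta\in(0,1)$ starts from fixed numbers $\hat R^0,\hat D^0\ge0$. In round $n\ge 1$ it observes $C^n$ and sets
\begin{equation}
\begin{aligned}
\bU^n&\in\underset{\bu\in\mathcal{U}}{\operatorname{argmin}}\;\;\hat D^{n-1}r(\bu)+\hat R^{n-1}d(\bu,C^n),\\
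\hat R^n&=(1-\beta)\hat R^{n-1}+\beta\, r(\bU^n),\\
\hat D^n&=(1-\beta)\hat D^{n-1}+\beta\, d(\bU^n,C^n).
\end{aligned}
\label{eq:nacfl}
\end{equation}
Ties may be broken in any measurable way. This is \cite[Algorithm~1]{hegde} with $\alpha=1$, the case analyzed there.

\section{Asymptotic Optimality of NAC-FL}
\label{sec:opt}

Assumptions 1 and 2 of \cite{hegde} introduce $h$ and connect $t$ with the true training time, and we need nothing more from them. Its Assumptions 3--5 are the following.

\begin{assumption}
\label{ass:duration}
For each $c$, the function $d(\cdot,c)$ is bounded, convex, and decreasing in each coordinate.
\end{assumption}

\begin{assumption}
\label{ass:markov}
The process $(C^n)_n$ is a stationary, irreducible and aperiodic Markov chain.
\end{assumption}

For such a chain there are $a>0$ and $\theta\in(0,1)$ such that, from every state, the $k$-step distribution is within $a\theta^k$ of $\mu$ in total variation \cite[Theorem~4.9]{levin}. Hence, if $\E[f(C)]=0$,
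\begin{equation}
\left|\E[f(C^j)f(C^k)]\right|\le 2a\norm{f}_\infty^2\,\theta^{|j-k|}.
\label{eq:cov}
\end{equation}

\begin{assumption}
\label{ass:quasi}
The function $t$ is twice differentiable on $\mathcal{P}$ and strictly quasiconvex in the second-order sense: for $\bpi\in\mathcal{P}$ and $\bv\ne\boldsymbol{0}$,
\begin{equation}
\bv^\top\nabla t(\bpi)=0\;\Longrightarrow\;\bv^\top\nabla^2t(\bpi)\,\bv>0.
\label{eq:quasi}
\end{equation}
\end{assumption}

In particular $\bar d=t/\bar r$ is continuous. Since $\mu(c)>0$, so is each $d(\cdot,c)$, and all the minima above are attained.

\begin{remark}
\label{rem:reading}
In \cite{hegde}, the test \eqref{eq:quasi} is printed with one symbol for both the point and the direction, and is then used to get strict quasiconvexity along arbitrary segments. We have written it in its standard form. No generality is lost: Appendix~\ref{app:reading} shows that all our results hold if $t$ is strictly quasiconvex and \eqref{eq:quasi} is assumed only for $\bv=\bpi$. It also shows that the theorem would be false under the case $\bv=\bpi$ alone, without quasiconvexity.
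\end{remark}

\subsection{The Comparison: Informal Description}

For $n\ge1$ both averages are positive, and we call
\[
\Lambda^n\triangleq\hat D^n/\hat R^n
\]
the \emph{price}. In round $n+1$, NAC-FL minimizes $\Lambda^n r+d$. Suppose we know that the price stays below $b$. Then in every round NAC-FL pays at least as much $r$, and at most as much $d$, as a fixed policy $\bpi$ that minimizes $br+d$. So in the long run the price is at most about
\[
\lambda(\bpi)\triangleq\bar d(\bpi)/\bar r(\bpi).
\]
This is a new bound, and we may repeat the argument with it. The bounds decrease until they reproduce themselves, which can happen only at $\bpi^*$.

\subsection{The Comparison: Formal Description}

\begin{definition}
A policy $\bpi$ is \emph{greedy at price} $b>0$ if $\bpi(c)$ minimizes $b\,r(\cdot)+d(\cdot,c)$ for every $c$. It is \emph{balanced} if it is greedy at price $\lambda(\bpi)$.
\end{definition}

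The first two lemmas are deterministic.

\begin{lemma}
\label{lm:exchange}
Let $0<b'<b$. If $\bu'$ minimizes $b'r(\cdot)+d(\cdot,c)$ and $\bu$ minimizes $b\,r(\cdot)+d(\cdot,c)$, then
\[
r(\bu')\ge r(\bu)\quad\text{and}\quad d(\bu',c)\le d(\bu,c).
\]
\end{lemma}

\begin{lemma}
\label{lm:balanced}
Under Assumption~\ref{ass:quasi}, every balanced policy equals $\bpi^*$.
\end{lemma}

The third lemma contains all the probability that we need.

\begin{definition}
A statement about $(\hat R^n,\hat D^n)$ holds \emph{eventually} if there are $s,\kappa>0$ such that, for all $\beta\in(0,1)$ and all $n\ge s/\beta$, it fails with probability at most $\kappa\beta$.
\end{definition}

If two statements hold eventually, then so does their conjunction, by the union bound.

\begin{lemma}
\label{lm:compare}
Under Assumption~\ref{ass:markov}, let $\bpi$ be greedy at price $b$, and suppose that eventually $\Lambda^n<b$. Then for each $\delta>0$, eventually
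\[
\hat R^n\ge\bar r(\bpi)-\delta\quad\text{and}\quad\hat D^n\le\bar d(\bpi)+\delta.
\]
\end{lemma}

The lemmas are proved in Appendix~\ref{app:lemmas}. Iterating the last one gives the theorem, as shown in Appendix~\ref{app:theorem}.

\begin{theorem}
\label{th:main}
Under Assumptions~\ref{ass:duration}--\ref{ass:quasi}, for every $\rho>0$ there are constants $n_{th}(\rho)$ and $\kappa(\rho)$ such that, for all $\beta\in(0,1)$,
\[
\sup_{n\ge n_{th}(\rho)/\beta}P\left(\norm{\begin{pmatrix}\hat R^n-\bar r(\bpi^*)\\ \hat D^n-\bar d(\bpi^*)\end{pmatrix}}>\rho\right)\le\kappa(\rho)\,\beta.
\]
\end{theorem}

\begin{remark}
Theorem 1 of \cite{hegde} says that the left side tends to zero along some sequence $\beta_i\to0$. The bound above gives this along every such sequence. The constants may depend on the model and on $(\hat R^0,\hat D^0)$. The convexity and monotonicity in Assumption~\ref{ass:duration} are used only in Appendix~\ref{app:reading}.
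\end{remark}

\section{Decreasing Step Sizes in Practice}
\label{sec:practice}

The experiments in \cite{hegde} use the step size $1/n$ in round $n$, which the theorem there does not cover. With this step size in \eqref{eq:nacfl},
\[
(\hat R^n,\hat D^n)\to(\bar r(\bpi^*),\bar d(\bpi^*))\quad\text{almost surely.}
\]
To see this, let ``eventually'' mean ``almost surely, for all large $n$''. The estimates are now plain averages of the costs. Under the hypothesis of Lemma~\ref{lm:compare}, Lemma~\ref{lm:exchange} compares all but finitely many of these costs with those of $\bpi$, so Lemma~\ref{lm:compare} follows from the strong law of large numbers for Markov chains. Appendix~\ref{app:theorem} then applies as written, with the induction started by the bound $\Lambda^n\le M^2$.

\section{Conclusion}
\label{sec:conclusion}

Because NAC-FL trades off only two costs, its decisions are ordered by a single price. This order lets one sandwich the adaptive algorithm between stationary policies, and quasiconvexity is needed only to identify where the two sides meet. With three or more costs there is no such order in general, so the argument does not replace fluid limits for general gradient scheduling.

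\onecolumn
\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:theorem}

Fix $M>1$ such that $r$ and $d$ take values in $[1/M,M]$ and $\hat R^0,\hat D^0\le M$. Then $\hat R^n,\hat D^n\le M$ for all $n$. Define deterministic prices and policies by
\[
b_0=2M^2,\qquad \bpi_j\text{ any policy greedy at price }b_j,\qquad b_{j+1}=\lambda(\bpi_j)+2^{-j}.
\]

\noindent\textbf{Claim 1:} A subsequence of $(\bpi_j)_j$ converges to $\bpi^*$.
\begin{proof}
We have $b_1\le M^2+1<b_0$. If $b_{j+1}<b_j$, then Lemma~\ref{lm:exchange} gives $\lambda(\bpi_{j+1})\le\lambda(\bpi_j)$, and so $b_{j+2}<b_{j+1}$. Thus $b_j$ decreases to some $b\ge M^{-2}$. Let $\bpi$ be a limit point of $(\bpi_j)_j$ in the compact box $\mathcal{P}$. By continuity, $\bpi$ is greedy at price $b$ and $\lambda(\bpi)=b$. So $\bpi$ is balanced, and $\bpi=\bpi^*$ by Lemma~\ref{lm:balanced}.
\end{proof}

\noindent\textbf{Claim 2:} For each $j$, eventually $\Lambda^n<b_j$.
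\begin{proof}
For $n\ge1/\beta$ we have $\hat R^n\ge(1-(1-\beta)^n)/M>1/(2M)$, which gives the case $j=0$. If the claim holds for $j$, then Lemma~\ref{lm:compare} with a small enough $\delta$ shows that eventually
\[
\Lambda^n\le\frac{\bar d(\bpi_j)+\delta}{\bar r(\bpi_j)-\delta}<b_{j+1}.\qedhere
\]
\end{proof}

Now let $\delta>0$. By Claim 1, fix $j$ such that $\bar r(\bpi_j)$ and $\bar d(\bpi_j)$ are within $\delta$ of $\bar r(\bpi^*)$ and $\bar d(\bpi^*)$. By Claim 2 and Lemma~\ref{lm:compare}, eventually
\[
\hat R^n\ge\bar r(\bpi^*)-2\delta\quad\text{and}\quad\hat D^n\le\bar d(\bpi^*)+2\delta.
\]

The opposite bounds follow by interchanging the two costs. Indeed, the argument above and the proofs of Lemmas~\ref{lm:exchange} and~\ref{lm:compare} use only two facts about $r$ and $d$: they are positive continuous functions on $\mathcal{U}\times\mathcal{C}$, and every balanced policy equals $\bpi^*$. The interchange preserves the recursion \eqref{eq:nacfl}. It also preserves the set of balanced policies, since $\bpi$ is balanced exactly when each $\bpi(c)$ minimizes $\bar d(\bpi)\,r(\cdot)+\bar r(\bpi)\,d(\cdot,c)$. Hence, eventually,
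\[
\hat D^n\ge\bar d(\bpi^*)-2\delta\quad\text{and}\quad\hat R^n\le\bar r(\bpi^*)+2\delta.
\]
For $\delta$ small enough in terms of $\rho$, the four inequalities together give the theorem. \qed

\section{Proofs of Lemmas \ref{lm:exchange}--\ref{lm:compare}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lm:exchange}]
Comparing each minimizer with the other gives
\[
b'\big(r(\bu')-r(\bu)\big)\;\le\;d(\bu,c)-d(\bu',c)\;\le\;b\big(r(\bu')-r(\bu)\big).
\]
As $b'<b$, this forces $r(\bu')-r(\bu)\ge0$. The middle term is then nonnegative too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:balanced}]
Let $\bpi$ be balanced and $\lambda=\lambda(\bpi)$. For a policy $\bpi'$, put $\Delta=\bar r(\bpi')-\bar r(\bpi)$. Averaging the greedy property over the states gives $\bar d(\bpi')\ge\bar d(\bpi)-\lambda\Delta=\lambda(\bar r(\bpi)-\Delta)$. Therefore
\[
t(\bpi')\ge\lambda\big(\bar r(\bpi)+\Delta\big)\big(\bar r(\bpi)-\Delta\big)=t(\bpi)-\lambda\Delta^2.
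\]
Since $\bar r$ is Lipschitz, $\Delta^2$ is of second order in $\bpi'-\bpi$. Differentiating along segments from $\bpi$, we get
\begin{equation}
\nabla t(\bpi)^\top(\bpi'-\bpi)\ge0\qquad\text{for all }\bpi'\in\mathcal{P}.
\label{eq:stationary}
\end{equation}

Suppose that $\bpi\ne\bpi^*$, and let $g(s)=t(\bpi+s(\bpi^*-\bpi))$ on $[0,1]$. As $g(1)\le g(0)$, the maximum of $g$ is attained at some $s_0<1$. There $g'(s_0)=0$; when $s_0=0$, this uses \eqref{eq:stationary}. By \eqref{eq:quasi}, $g''(s_0)>0$. So $g$ exceeds its maximum just to the right of $s_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:compare}]
Let $M$ be an upper bound on $r$, $d$, $\hat R^0$ and $\hat D^0$. By hypothesis there are $s,\kappa>0$ with $P(\Lambda^k\ge b)\le\kappa\beta$ for all $k\ge k_0\triangleq\lceil s/\beta\rceil$. Put $f(c)=d(\bpi(c),c)-\bar d(\bpi)$, which has mean zero. For $k>k_0$, Lemma~\ref{lm:exchange} gives, on every sample path,
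\[
d(\bU^k,C^k)-\bar d(\bpi)\le f(C^k)+M\,\mathbf{1}\{\Lambda^{k-1}\ge b\}.
\]
For $n\ge k_0$, unroll \eqref{eq:nacfl} back to round $k_0$. With the weights $w_k=\beta(1-\beta)^{n-k}$,
\[
\hat D^n-\bar d(\bpi)\le\underbrace{M(1-\beta)^{n-k_0}}_{\text{I}}+\underbrace{\sum_{k=k_0+1}^nw_kf(C^k)}_{\text{II}}+\underbrace{M\sum_{k=k_0+1}^nw_k\mathbf{1}\{\Lambda^{k-1}\ge b\}}_{\text{III}}.
\]
The weights are at most $\beta$ and sum to at most one. Using $\beta k_0\le s+1$ for the first term and \eqref{eq:cov} for the second,
\[
\text{I}\le Me^{s+1-n\beta},\qquad
\E[\text{II}^2]\le2aM^2\sum_jw_j\sum_k\beta\,\theta^{|j-k|}\le\frac{4aM^2}{1-\theta}\,\beta,\qquad
\E[\text{III}]\le M\kappa\beta.
\]
Choose $s'\ge s+1$ with $Me^{s+1-s'}\le\delta/3$. For $n\ge s'/\beta$ we have $n\ge k_0$ and $\text{I}\le\delta/3$. By the inequalities of Chebyshev and Markov, each of II and III exceeds $\delta/3$ with probability $O(\beta)$, uniformly in $n$. So eventually $\hat D^n\le\bar d(\bpi)+\delta$. The same argument with $-r$ and $-\hat R^n$ in place of $d$ and $\hat D^n$ shows that eventually $\hat R^n\ge\bar r(\bpi)-\delta$.
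\end{proof}

\section{Other Readings of Assumption \ref{ass:quasi}}
\label{app:reading}

The proof of Theorem~\ref{th:main} is complete. Here we justify Remark~\ref{rem:reading}, by considering what happens if \eqref{eq:quasi} is required only for $\bv=\bpi$. We call this the \emph{radial condition}.

\subsection{The Radial Condition with Strict Quasiconvexity}

Suppose that $t$ is twice differentiable, satisfies the radial condition, and is strictly quasiconvex: inside any segment it is smaller than the larger of its values at the two ends. We used \eqref{eq:quasi} only in the last paragraph of the proof of Lemma~\ref{lm:balanced}. It is therefore enough to show again that \eqref{eq:stationary} implies $\bpi=\bpi^*$.

Suppose not. The minimizer is unique, so $t(\bpi^*)<t(\bpi)$, and the set
\[
\mathcal{O}=\{\bpi'-\bpi:\ \bpi'\in\operatorname{int}\mathcal{P},\ t(\bpi')<t(\bpi)\}
\]
is open and nonempty. For $\bv\in\mathcal{O}$ and $s\in[0,1]$, quasiconvexity gives $t(\bpi+s\bv)\le t(\bpi)$. With \eqref{eq:stationary}, this shows that $\nabla t(\bpi)^\top\bv=0$ on $\mathcal{O}$, so $\nabla t(\bpi)=\boldsymbol{0}$. Let $A=\frac12\nabla^2t(\bpi)$, and let $\mathcal{K}\supset\mathcal{O}$ be the convex cone of directions that point from $\bpi$ into $\mathcal{P}$. For $\bv\in\mathcal{K}$,
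\[
Q(\bv)\triangleq\bv^\top A\bv=\lim_{s\downarrow0}s^{-2}\big(t(\bpi+s\bv)-t(\bpi)\big).
\]
Hence $Q$ is quasiconvex on $\mathcal{K}$ and nonpositive on $\mathcal{O}$, while $Q(\bpi)>0$ by the radial condition.

\vspace{1mm}
\noindent\textbf{Claim 3:} $A_{ii}\le0$ for all $i$.
\begin{proof}
This is a standard property of quasiconvex quadratic forms (cf.\ \cite{martos}). As $Q$ is a nonzero polynomial, $Q(\bv)<0$ for some $\bv\in\mathcal{O}$. Suppose that $Q(\bw)>0$ for some $\bw\in\mathcal{K}$. Along the segment from $\bv$ to $\bw$, the quadratic $Q$ crosses zero with positive slope at some point $\bz$. Thus $Q(\bz)=0$ and $\bw^\top A\bz=(\bw-\bz)^\top A\bz>0$. Then $Q((\bw+\sigma\bz)/2)\to\infty$ as $\sigma\to\infty$ although $Q(\sigma\bz)=0$, which contradicts quasiconvexity. So $Q\le0$ on $\mathcal{K}$, and $\mathcal{K}$ contains each coordinate vector or its negative.
\end{proof}

\noindent\textbf{Claim 4:} With $\lambda=\lambda(\bpi)$, the matrix $A+\lambda\bl\bl^\top$ is positive semidefinite for some vector $\bl\ge\boldsymbol{0}$.
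\begin{proof}
For $\bv\in\mathcal{K}$, let $\Delta_r$ and $\Delta_d$ be the increments of $\bar r$ and $\bar d$ from $\bpi$ to $\bpi+s\bv$. Both are convex in $\bv$, by Assumption~\ref{ass:duration} and the convexity of the norm. As $s\downarrow0$, the quotient $\Delta_r/s$ has a finite limit $\phi(\bv)$. Since $\bar d=t/\bar r$ and $\nabla t(\bpi)=\boldsymbol{0}$, we get $\Delta_d/s\to-\lambda\phi(\bv)$. So $\phi$ is both convex and concave on $\mathcal{K}$, and $\phi(\bv)=\bl^\top\bv$ for some $\bl$. Here $\bl\ge\boldsymbol{0}$ because $\bar d$ is decreasing in each coordinate. Finally,
\[
t(\bpi+s\bv)-t(\bpi)-\Delta_r\Delta_d=\bar d(\bpi)\Delta_r+\bar r(\bpi)\Delta_d
\]
is convex in $\bv$. Dividing by $s^2$ and letting $s\downarrow0$ shows that $Q(\bv)+\lambda(\bl^\top\bv)^2$ is convex on $\mathcal{K}$, which has nonempty interior.
\end{proof}

The two claims give, for all $i$ and $j$,
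\[
A_{ij}+\lambda\ell_i\ell_j\le\sqrt{(A_{ii}+\lambda\ell_i^2)(A_{jj}+\lambda\ell_j^2)}\le\lambda\ell_i\ell_j.
\]
So no entry of $A$ is positive. Since $\bpi$ has positive entries, $Q(\bpi)\le0$, a contradiction. \qed

\subsection{The Radial Condition Alone}

Without quasiconvexity the conclusion of \cite[Theorem~1]{hegde} fails. Take one client, $\mathcal{U}=[1,2]$, $r(u)=u$, and two equally likely i.i.d.\ states with $d(u,1)=10-u$ and $d(u,2)=38-10u$. Assumptions~\ref{ass:duration} and~\ref{ass:markov} hold. For $\bpi=(u_1,u_2)$,
\[
4t(\bpi)=(u_1+u_2)(48-u_1-10u_2),\qquad 4\,\bpi^\top\nabla t(\bpi)=(u_1+u_2)(48-2u_1-20u_2)>0,
\]
so the radial condition holds vacuously. As $\log t$ is strictly concave, comparing the four corners shows that the unique minimizer is $\bpi^*=(1,1)$, with averages $(1,37/2)$.

Start NAC-FL at $(3/2,27/2)$, the averages of the policy $(1,2)$. The price is $9$. At this price NAC-FL incurs the costs $(r,d)=(1,9)$ in state 1 and $(2,18)$ in state 2, so the price never changes. For every $\beta$, the estimates remain on the line $\hat D^n=9\hat R^n$, which does not contain $(1,37/2)$.

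\end{document}
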